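# Positivity Completeness of Transitive Markov Chains and Random Walks on Finite Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Vahanwala showed that the Positivity and Ultimate Positivity Problems for rational Linear Recurrence Sequences (LRS) of order $k$ reduce to threshold problems for ergodic Markov Chains with $k+1$ states. We determine the cost of making the chain *transitive*, so that it looks the same from every state. For $k\ge 6$, rational transitive chains need at least $k(k+1)$ states to reproduce the signs of every LRS of order $k$. This number suffices if and only if $k+1$ is a prime power, and $(1+o(1))k^2$ states always suffice. Our argument also shows that $k+1$ is optimal for sign-preserving reductions to unrestricted rational chains.

We then classify all finite groups by their rational random walks, allowing arbitrary rational initial distributions. According to an explicit condition on the group algebra, either it is decidable whether a threshold is crossed infinitely often, or deciding this would compute Diophantine approximation constants for which no algorithm is known. The same holds for a single crossing, given a recently announced effective noncancellation theorem. The hard case begins at order $16$. It includes every non-solvable group, even for walks that start at the identity. In particular, shuffling four cards falls in the decidable case and shuffling five falls in the hard case.

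## 1. Introduction

Questions about the distribution of a Markov Chain at each time step are questions about a Linear Dynamical System, and they inherit its number-theoretic difficulties. The basic examples are the following.

**Definition 1 (Markov Reachability Problems).** An *instance* consists of a rational column-stochastic matrix $\mathbf M$, a rational initial distribution $\nu$, a target state $i$, and a threshold $r\in\mathbb Q$. Write $p_n=\mathbf e_i^T\mathbf M^n\nu$, and let $\sim$ be $<$ or $>$. The problems ask whether:

1. $p_n=r$ for some $n\ge1$;
2. $p_n\sim r$ for some $n\ge 1$;
3. $p_n\sim r$ for infinitely many $n$.

The instance is *pointed* if $\nu$ is concentrated on one state.

A rational Linear Recurrence Sequence (LRS) of order $k$ is a sequence $\langle u_n\rangle_{n=0}^\infty$ over $\mathbb Q$ with
$$u_{n+k}=a_{k-1}u_{n+k-1}+\dots+a_0u_n,\qquad a_j\in\mathbb Q,\quad a_0\neq0 .$$
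The Skolem Problem asks whether some term is zero. The Positivity Problem asks whether all terms are non-negative, and Ultimate Positivity asks whether all but finitely many are.

The last two problems are decidable up to order $5$. At order $6$, a decision procedure would compute the Diophantine approximation constants of certain transcendental numbers [5]. For simple LRS, which have no repeated characteristic roots, Ultimate Positivity is decidable at every order [6]. Preprints of December 2026 announce that the Skolem Problem, and Positivity for simple LRS, are decidable too [7, 8, 9]. They do not affect the obstruction at order $6$, which involves repeated roots.

Akshay, Antonopoulos, Ouaknine and Worrell [2] reduced the LRS problems to pointed Markov Reachability, using an idea that goes back to Turakainen [3]. Vahanwala [1] obtained ergodic chains with only $k+1$ states, and Aghamov et al. [4] extended this to model checking. These reductions preserve signs, possibly after passing to arithmetic progressions. We say that an instance *tracks* $u$ if, for a fixed $\epsilon\in\{1,-1\}$,
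$$\operatorname{sgn}(p_n-r)=\epsilon\operatorname{sgn}(u_n)\qquad\text{for all }n\ge1 .$$

The chains of [1] are doubly stochastic, but in general they have no symmetry. Many of the most studied chains are *transitive*: the permutations of the states that commute with $\mathbf M$ act transitively [11]. The main examples are random walks on finite groups, such as card shuffles [10]. Symmetry splits $\mathbf M$ into small blocks, which raises two questions that, to our knowledge, have not been addressed:

1. Does the reduction survive transitivity, and how many states does it then need?
2. On which groups does the number-theoretic obstruction occur?

Let $N(k)$ be the least number such that every rational LRS of order at most $k$ is tracked by a pointed instance on an ergodic transitive chain with at most $N(k)$ states.

**Theorem 1 (Main Result).** *For $k\ge6$ we have $N(k)\ge k(k+1)$, with equality if and only if $k+1$ is a prime power. Moreover, $N(k)=(1+o(1))k^2$. The upper bounds are attained by random walks on groups, computable from the LRS in polynomial time.*

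The lower bound is robust. For suitable $u$, the signs produced by any smaller transitive chain are uncorrelated with those of $u$ along every arithmetic progression. The same holds for arbitrary rational chains with at most $k$ states, so the count $k+1$ of [1] cannot be lowered by a sign-preserving reduction.

For the second question, write the rational group algebra as a product of matrix rings over division rings,
$$\mathbb QG\cong\prod_i M_{m_i}(D_i).$$
Put $c_i=4$ if $D_i$ is a totally real field, and $c_i=2$ otherwise. We call $G$ *spacious* if
$$m_i\ge c_i+2\ \text{ for some } i,\qquad\text{or}\qquad m_i\ge c_i\text{ and } m_j\ge2\ \text{ for some } i\ne j .$$
Our notion of *Diophantine hardness*, defined in §2.2, is that of [5] extended to other number fields and to simultaneous approximation.

**Theorem 2 (Dichotomy).** *Consider random walks on a finite group $G$, with arbitrary rational step and initial distributions.*

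1. *If $G$ is not spacious, Problem 3 is decidable. So is Problem 2, given the effective noncancellation theorem of [8] (Theorem 4(b) below).*
2. *If $G$ is spacious, Problems 2 and 3 are Diophantine-hard, even for ergodic walks.*

The first case includes all abelian groups, all dihedral groups, the symmetric group $\mathfrak S_4$, and all groups of order less than $16$. For many groups in the second case, hardness persists in the pointed setting of [1].

**Theorem 3 (Pointed Hardness).** *For ergodic walks started at the identity, Problems 2 and 3 are Diophantine-hard on every non-solvable finite group. Problem 3 is also Diophantine-hard on the semidihedral group of order $16$.*

## 2. Preliminaries

### 2.1 Linear Recurrence Sequences

A polynomial $\sum_j b_jX^j$ *annihilates* a sequence $u$ if $\sum_j b_ju_{n+j}=0$ for all $n\ge 0$. If $P$ annihilates $u$, then $XP$ annihilates every sequence obtained from $u$ by changing $u_0$. We call this *padding*.

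A real sequence with a nonzero rational annihilator equals $\sum_\beta Q_\beta(n)\beta^n$ for large $n$, where the $\beta$ are distinct nonzero roots and the $Q_\beta$ are nonzero polynomials. If the sum is nonempty, let $\varrho=\max|\beta|$, and let $e$ be the largest degree of a $Q_\beta$ with $|\beta|=\varrho$. The *leading roots* are those with $|\beta|=\varrho$ and $\deg Q_\beta=e$. The sequence then equals
$$n^e\varrho^n\big(S(n)+o(1)\big),\qquad S(n)=\sum_{\beta\text{ leading}}\alpha_\beta(\beta/\varrho)^n, \tag{1}$$
where $S(n)$ is real and every $\alpha_\beta\ne0$.

**Theorem 4 (Noncancellation).** *Let $S(n)=\sum_j\alpha_jz_j^n$ be a nonempty sum, with $\alpha_j\neq 0$ and $z_j$ algebraic, $|z_j|=1$, and no $z_j/z_l$ with $j\ne l$ a root of unity. Let $0<b<1$ be rational.*

*(a) There is $n_0$ such that $|S(n)|>b^n$ for all $n\ge n_0$ ([12]; see also [6]).*

*(b) Such an $n_0$ can be computed [8, Theorem 1.2].*

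Part (a) is classical. Part (b) comes from a recent preprint, and we use it only for Problem 2 in Theorem 2(1).

Whether $\inf_nS(n)<0$ is decidable, by minimising over the closure of the orbit $(z_j^n)_j$. If the infimum is negative, then so is $\liminf_n S(n)$. Both facts are from [6].

### 2.2 Diophantine Hardness

A CM field is a totally imaginary quadratic extension of a totally real number field. Let $E\subset\mathbb C$ be one. Call $\gamma\in E$ *admissible* if $|\gamma|=1$ and $\gamma$ is not a root of unity. All conjugates of such a $\gamma$ have modulus $1$. Define
$$\delta_n=\begin{cases}n\,|\gamma^n-1|&\text{if }[E:\mathbb Q]=2,\\ n\sum_{\sigma:E\to\mathbb C}|\sigma(\gamma)^n-1|^2&\text{if }[E:\mathbb Q]>2,\end{cases}$$
and put $L(\gamma)=\inf_{n\ge1}\delta_n$ and $L_\infty(\gamma)=\liminf_n\delta_n$.

**Definition 2.** Problem 2 is *Diophantine-hard* on a class of instances if, for some CM field $E$, an oracle for it lets one compute $\min(L(\gamma),C)$ to any precision, given an admissible $\gamma\in E$ and $C\in\mathbb N$. For Problem 3, replace $L$ by $L_\infty$.

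When $E$ is quadratic and $\gamma=e^{2\pi i\theta}$, the number $L_\infty(\gamma)/2\pi$ is the Lagrange constant $\liminf n\operatorname{dist}(n\theta,\mathbb Z)$ of the transcendental number $\theta$. The case $E=\mathbb Q(i)$ is the obstruction of [5]. For larger $E$, the constants measure simultaneous approximation of the angles of the conjugates of $\gamma$. We know of no algorithm for any $E$.

The next lemma adapts the argument of [5].

**Lemma 1.** *Fix $E$ and a class of instances. Suppose that for every admissible $\gamma$, with minimal polynomial $Q$, and every rational sequence annihilated by $(X-1)^2Q^2$, one can compute an instance in the class that tracks the sequence with $\epsilon=1$. Then Problems 2 and 3 are Diophantine-hard on the class.*

*Proof.* Suppose $[E:\mathbb Q]>2$. For rational $\tau$, the sequence
$$\delta_n-\tau=2n\big([E:\mathbb Q]-\operatorname{Tr}_{E/\mathbb Q}\gamma^n\big)-\tau$$
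has the stated annihilator. The oracles therefore tell us whether $\delta_n<\tau$ once, or infinitely often. Letting $\tau$ range over a fine grid approximates the constants.

Suppose $E=\mathbb Q(\sqrt{-\Delta})$. For $\tau\in\sqrt\Delta\,\mathbb Q_{>0}$, consider the rational sequences
$$u_n^\pm=n|\gamma^n-1|^2\pm\tau\operatorname{Im}\gamma^n. \tag{2}$$
We have $|\operatorname{Im}\gamma^n|=|\gamma^n-1|\sqrt{1-|\gamma^n-1|^2/4}$. Hence, for $n\ge1$, one of $u_n^\pm$ is negative exactly when
$$\delta_n<\tau\big(1+\tau^2/(4n^2)\big)^{-1/2}.$$
If this happens infinitely often then $L_\infty(\gamma)\le\tau$, and otherwise $L_\infty(\gamma)\ge\tau$. So Problem 3 needs only the sequences (2).

For Problem 2, query the tails $n>n_0$ of (2), which have the same annihilator. We learn either that $\inf_{n>n_0}\delta_n<\tau$, or that this infimum is at least $\tau(1+\tau^2/(4n_0^2))^{-1/2}$. Take $n_0$ large and evaluate $\delta_1,\dots,\delta_{n_0}$ directly. ∎

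### 2.3 Random Walks and Group Algebras

We refer to [10, 13] for representation theory. Write $x(g)$ for the coefficient of $g$ in $x\in\mathbb QG$, and regard distributions on $G$ as elements of $\mathbb QG$. The walk with step distribution $\mu$ moves from $h$ to $gh$ with probability $\mu(g)$, so its distribution at time $n$ is $\mu^n\nu$. Right translations show that the walk is transitive. It is ergodic if $\mu$ has full support.

Let $s$ be the uniform distribution. If $y\in\mathbb QG$ is zero in the component of the trivial representation, then its coefficients sum to zero and $sy=ys=0$. For rational $\rho>|G|\max_g|y(g)|$, the element $\mu=s+y/\rho$ is a distribution of full support, and
$$\mu^n=s+y^n/\rho^n\qquad(n\ge1). \tag{3}$$
This is Vahanwala's decomposition into a stationary part and a disturbance [1], carried out inside $\mathbb QG$. It shows that the walk started at the identity, with target $g$ and threshold $1/|G|$, tracks $\langle y^n(g)\rangle$.

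Now suppose that $y$ equals $\mathbf Y$ in one component $M_m(D)$ and is zero in all others. Let $\mathbf T$ be the image of $g^{-1}$ in that component. If the entries of $\mathbf Y$ and $\mathbf T$ lie in a subfield $F\subseteq D$, then
$$y^n(g)=\frac{m\dim_FD}{|G|}\operatorname{Tr}_{F/\mathbb Q}\operatorname{tr}(\mathbf Y^n\mathbf T)\qquad(n\ge1). \tag{4}$$
Indeed, $|G|\,y^n(g)$ is the trace of left multiplication by $y^ng^{-1}$ on $\mathbb QG$, and the left $M_m(F)$-module $M_m(D)$ is a sum of $m\dim_FD$ copies of $F^m$. If $y$ is nonzero in several components, their contributions add.

## 3. The Reduction

This section proves the upper bounds of Theorem 1. By (3) and (4), we must write the given LRS as $\operatorname{tr}(\mathbf Y^n\mathbf T)$. The difficulty is that the group dictates $\mathbf T$, while $\mathbf Y$ has to be rational. The following lemma is in the spirit of Fillmore's theorem on prescribing the diagonal of a matrix within its similarity class [14].

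**Lemma 2.** *Let $F$ be a number field. Suppose that the minimal polynomial of $\mathbf T\in F^{d\times d}$ satisfies one of the following:*

- *(a) it is a product of two coprime nonconstant polynomials;*
- *(b) it has degree at least $3$, and $d\ge5$;*
- *(c) it is an irreducible quadratic, and $d\ge7$.*

*Let $w$ be a sequence over $F$ with $w_0=\operatorname{tr}\mathbf T$, annihilated by a monic $P\in F[X]$ of degree $d$. Then one can compute $\mathbf Y\in F^{d\times d}$ with $\operatorname{tr}(\mathbf Y^n\mathbf T)=w_n$ for all $n\ge0$.*

*Proof.* Identify $F^d$ with $F[X]/(P)$, and let $\mathbf A$ be multiplication by $X$. It suffices to find $\mathbf T'=\mathbf C\mathbf T\mathbf C^{-1}$ with $\operatorname{tr}(\mathbf A^n\mathbf T')=w_n$ for $1\le n<d$. The equation for $n=0$ is automatic, the recurrence gives the others, and we take $\mathbf Y=\mathbf C^{-1}\mathbf A\mathbf C$.

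After replacing $\mathbf T$ by a similar matrix, we shall find a linear space $\mathcal Z$ of matrices such that:

1. every matrix in $\mathbf T+\mathcal Z$ is similar to $\mathbf T$;
2. no nonzero $f\in\operatorname{span}(X,\dots,X^{d-1})$ has $\operatorname{tr}(f(\mathbf A)\mathbf Z)=0$ for all $\mathbf Z\in\mathcal Z$.

By the second property, the map $\mathbf Z\mapsto(\operatorname{tr}\mathbf A^n\mathbf Z)_{1\le n<d}$ is onto $F^{d-1}$. A linear system then yields $\mathbf T'\in\mathbf T+\mathcal Z$.

For subspaces $U,W$, let $\mathcal H(U,W)$ be the space of matrices that vanish on $W$ and have image in $U$. Testing on matrices of rank one shows that
$$\operatorname{tr}(\mathbf B\mathbf Z)=0\text{ for all }\mathbf Z\in\mathcal H(U,W)\iff\mathbf BU\subseteq W. \tag{5}$$

*Case (a).* The space is a direct sum of two nonzero $\mathbf T$-invariant subspaces on which $\mathbf T$ has coprime characteristic polynomials. We may assume that the first is $U=\operatorname{span}(1,\dots,X^{t-1})$, where $1\le t<d$. Take $\mathcal Z=\mathcal H(U,U)$.

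Adding an element of $\mathcal Z$ changes only one off-diagonal block of $\mathbf T$. The diagonal blocks have no common eigenvalue, so the similarity class is unchanged. For the second property, let $1\le\deg f<d$. If $\deg f\ge t$, then $f\cdot1\notin U$. Otherwise $X^{t-\deg f}\in U$, and its product with $f$ has degree $t$. In both cases $f(\mathbf A)U\not\subseteq U$, and (5) applies.

*Cases (b) and (c).* In case (b) there are independent vectors $v,\mathbf Tv,\mathbf T^2v$. In case (c) there are independent vectors $v,\mathbf Tv,v',\mathbf Tv'$. We may therefore assume that
$$\mathbf Tz_1=1,\qquad\mathbf Tz_2=X,\qquad\text{where }(z_1,z_2)=\begin{cases}(X^3,1)&\text{in case (b)},\\ (X^3,X^5)&\text{in case (c)}.\end{cases}$$
Put $U=\operatorname{span}(z_1,z_2)$ and $W=\operatorname{span}(1,X,z_1,z_2)$.

For $\varepsilon\ne0$, let $\mathbf C_\varepsilon$ multiply $z_2$ by $\varepsilon$, multiply $z_1$ by $\varepsilon^2$ in case (b) and by $\varepsilon$ in case (c), and fix the other basis monomials. Then $\mathbf T_\varepsilon=\mathbf C_\varepsilon\mathbf T\mathbf C_\varepsilon^{-1}$ satisfies
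$$\mathbf T_\varepsilon z_1=1/\varepsilon,\qquad\mathbf T_\varepsilon z_2=X/\varepsilon,\qquad\mathbf T_\varepsilon x\equiv\mathbf Tx\pmod W\ \text{ for all }x .$$
For $\mathbf Z\in\mathcal H(U,W)$ we have $\mathbf Z^2=\mathbf Z\mathbf T_\varepsilon\mathbf Z=\mathbf O$, and so
$$(\mathbf I+\mathbf Z)\mathbf T_\varepsilon(\mathbf I+\mathbf Z)^{-1}=\mathbf T_\varepsilon+(\mathbf Z\mathbf T_\varepsilon-\mathbf T_\varepsilon\mathbf Z).$$
Let $\mathcal Z$ be the space of these commutators. It has the first property with respect to $\mathbf T_\varepsilon$.

By (5), applied to $\mathbf B=\mathbf T_\varepsilon f(\mathbf A)-f(\mathbf A)\mathbf T_\varepsilon$, any $f$ violating the second property solves the linear system
$$f\equiv\varepsilon\,\mathbf T(fz_1),\qquad Xf\equiv\varepsilon\,\mathbf T(fz_2)\pmod W .$$
At $\varepsilon=0$, the system says that $f,Xf\in W$. As $f$ has no constant term, it is a combination of $X,X^3$ and, in case (c), $X^5$. Then $Xf$ has degree less than $d$ and only positive even exponents, so it lies in $W$ only if $f=0$.

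Thus some maximal minor of the system is a nonzero polynomial in $\varepsilon$ of degree less than $d$. One of the values $\varepsilon=1,\dots,d$ gives the second property. ∎

A non-scalar matrix of finite order has a squarefree minimal polynomial of degree at least $2$. It therefore meets one of the three hypotheses whenever $d\ge7$.

We now choose the group. Let $u$ have order at most $k$, where $k\ge6$. Let $q\ge k+1$ be a prime power, and put $d=q-1$. By padding, $u$ has a monic annihilator of degree $d$.

Let $G$ be the group of the $q(q-1)$ affine bijections $x\mapsto ax+b$ of $\mathbb F_q$. It acts doubly transitively, so its representation on the vectors of $\mathbb Q^q$ with sum zero is absolutely irreducible. This gives a component $M_d(\mathbb Q)$ of $\mathbb QG$, in which the trace of a group element is its number of fixed points minus one.

- If $u_0\ne0$, let $g$ be the map $x\mapsto x+1$, of trace $-1$, and put $w=-u/u_0$.
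- If $u_0=0$, let $g$ be a map $x\mapsto ax$ with $a\neq0,1$, of trace $0$, and put $w=u$. For odd $q$, take $a=-1$.

In both cases the image $\mathbf T$ of $g^{-1}$ is non-scalar and $w_0=\operatorname{tr}\mathbf T$. Lemma 2 applies when $q\ge8$. It also applies when $q=7$, where the minimal polynomial of $\mathbf T$ is $(X^7-1)/(X-1)$ or $X^2-1$. With the resulting $\mathbf Y$, equations (3) and (4) give a step distribution of full support such that
$$\mu^n(g)=\frac1{|G|}+\frac d{|G|}\cdot\frac{w_n}{\rho^n}\qquad(n\ge1).$$
This walk tracks $u$, so $N(k)\le q(q-1)$.

The least available $q$ is $k+1$ if that is a prime power, and is $(1+o(1))k$ in general, by the Prime Number Theorem. For this $q$, the construction consists of rational linear algebra of polynomial size. Since $u_0$ can be inspected directly, the three LRS problems reduce in polynomial time to the corresponding pointed problems for ergodic random walks, or to their complements. The reverse reductions follow from the Cayley–Hamilton Theorem.

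## 4. The Lower Bound

We now complete the proof of Theorem 1. The idea is that the signs of an oscillating LRS reveal the angle of its dominant root. That angle carries Galois-theoretic information which small blocks cannot supply.

Call a nonzero rational LRS of order $k\ge5$ *generic oscillating* if its characteristic polynomial has Galois group $\mathfrak S_k$ and a non-real root of maximum modulus. Such sequences exist for every $k\ge5$. Indeed, the Galois group can be forced by prescribing the factorisation modulo three primes, so by weak approximation the polynomials with group $\mathfrak S_k$ are dense among monic real polynomials.

**Theorem 5.** *Let $u$ be generic oscillating of order $k\ge 5$. Consider an instance in which every eigenvalue of $\mathbf M$ has degree less than $k$ over some cyclotomic field $C$. Then, for all integers $a\ge1$ and $b\ge0$,*
$$\lim_{T\to\infty}\frac1T\sum_{n=1}^T\operatorname{sgn}(u_{an+b})\operatorname{sgn}(p_n-r)=0 .$$
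*In particular, the instance does not track $\langle u_{an+b}\rangle$.*

*Proof.* Let $\lambda_1,\dots,\lambda_k$ be the characteristic roots, with $\lambda_2=\overline{\lambda_1}$ of maximum modulus. No other root has this modulus. Otherwise we would have $\lambda_1\lambda_2=\lambda_j\overline{\lambda_j}$ for some $j\ge3$, and exchanging $\lambda_1$ with a root absent from this equation would make two roots equal.

The coefficients of the $\lambda_j^n$ in $u_n$ are Galois conjugates, so none is zero. With $\omega=\lambda_1/|\lambda_1|$, we obtain
$$u_n=|\lambda_1|^n\big(\operatorname{Re}(\alpha\omega^n)+o(1)\big),\qquad\alpha\ne0 .$$

Let $F$ be generated over $C$ by the eigenvalues of $\mathbf M$. It is Galois over $\mathbb Q$. The group $\operatorname{Gal}(F/C)$ embeds in a product of symmetric groups of degree less than $k$, and $\operatorname{Gal}(C/\mathbb Q)$ is abelian. Hence the simple group $\mathfrak A_k$ is not a composition factor of $\operatorname{Gal}(F/\mathbb Q)$.

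The Galois group of $F\cap\mathbb Q(\lambda_1,\dots,\lambda_k)$ over $\mathbb Q$ is a common quotient of $\operatorname{Gal}(F/\mathbb Q)$ and $\mathfrak S_k$. It follows that $\mathfrak A_k$ fixes this intersection. If $\omega^{2m}=(\lambda_1/\lambda_2)^m$ belonged to $F$ for some $m\ge1$, it would therefore equal $(\lambda_1/\lambda_3)^m$, whose modulus exceeds $1$. So no positive power of $\omega$ lies in $F$.

Let $\Omega$ be the group generated by the numbers $\beta/|\beta|$, for nonzero eigenvalues $\beta$ of $\mathbf M$. Since $(\beta/|\beta|)^2=\beta/\overline\beta\in F$, no positive power of $\omega$ lies in $\Omega$. Choose $B\ge1$ such that the $B$-th powers in $\Omega$ form a free abelian group, with basis $\zeta_1,\dots,\zeta_t$. Then $\omega^{aB},\zeta_1,\dots,\zeta_t$ are multiplicatively independent. By Weyl's theorem, their $n$-th powers are jointly equidistributed on the torus of dimension $t+1$.

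Fix a residue $h$ modulo $B$. If $p_{Bn+h}-r$ is eventually zero, this class contributes nothing to the limit. Otherwise (1) gives
$$p_{Bn+h}-r=n^e\varrho^n\big(\Phi(\zeta_1^n,\dots,\zeta_t^n)+o(1)\big)$$
for a nonzero real trigonometric polynomial $\Phi$.

The zero set of a nonzero trigonometric polynomial is closed and has measure zero. The two $o(1)$ terms therefore change signs only on a set of indices of density zero, and the average over this class tends to
$$\int\operatorname{sgn}\operatorname{Re}(\alpha\omega^{ah+b}z)\,dz\ \cdot\int\operatorname{sgn}\Phi\ =\ 0,$$
where both integrals are with respect to Haar measure. Finally, $u_{an+b}\neq0$ on a set of density one, so tracking would make the limit $\pm1$. ∎

A rational chain with at most $k$ states has the eigenvalue $1$, so all its eigenvalues have degree less than $k$ over $\mathbb Q$. Theorem 5 thus shows that, for $k\geq5$, the $k+1$ states of [1] are necessary for preserving signs.

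Now suppose that a transitive chain with $N$ states tracks a generic oscillating LRS of order $k$, or merely violates the conclusion of Theorem 5. Let $\Gamma$ be a transitive group of its symmetries, and $H$ the stabiliser of a state.

Over a sufficiently large cyclotomic field $C$, the permutation representation $C^N$ splits into absolutely irreducible representations $\pi$, with degrees $d_\pi$ and multiplicities $m_\pi$. By Schur's Lemma, $\mathbf M$ acts on the $\pi$-isotypic part through an $m_\pi\times m_\pi$ matrix over $C$. Theorem 5 therefore forces $m_\pi\ge k$ for some $\pi$, which is necessarily nontrivial. By Frobenius reciprocity, $m_\pi$ is the dimension of the space of $H$-fixed vectors of $\pi$. There are two cases.

- If $m_\pi<d_\pi$, then $N\ge1+m_\pi d_\pi>k(k+1)$.
- If $m_\pi=d_\pi$, then $H\subseteq\ker\pi$, so $N\ge|\overline\Gamma|$ for $\overline\Gamma=\Gamma/\ker\pi$. The order of $\overline\Gamma$ exceeds $d_\pi^2$ and is divisible by $d_\pi$. Hence $N\ge d_\pi(d_\pi+1)\ge k(k+1)$.

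This proves $N(k)\ge k(k+1)$.

If equality holds, then $\overline\Gamma$ has order $k(k+1)$ and an irreducible character $\chi$ of degree $k$. It is known that $k+1$ must then be a prime power [15, 16], and we include the short argument. The other irreducible characters satisfy $\sum_{\psi\neq\chi}\psi(1)^2=k$. So $\chi$ is the only one of its degree, and is therefore integer-valued. For $g\ne1$, column orthogonality gives
$$-k\chi(g)=\sum_{\psi\ne\chi}\psi(1)\psi(g).$$
The right side has modulus at most $k$, and it cannot equal $-k$ because the trivial character contributes $1$. Thus $\chi(g)\in\{0,-1\}$, and the value $-1$ occurs exactly when $g$ lies in $K=\bigcap_{\psi\ne\chi}\ker\psi$.

From $\sum_g\chi(g)=0$ we get $|K|=k+1$. A non-identity element of $K$ has a centraliser of order $1+\sum_{\psi\ne\chi}\psi(1)^2=k+1$, so it has $k$ conjugates. All non-identity elements of $K$ therefore have the same order, and $|K|$ is a prime power by Cauchy's theorem. This completes the proof of Theorem 1.

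The same tools give the exact number of cards that a shuffle needs.

**Corollary 1.** *Let $k\ge5$, and let $b_\ell$ be the largest degree of an irreducible character of $\mathfrak S_\ell$. Every rational LRS of order at most $k$ is tracked by a pointed ergodic walk on $\mathfrak S_\ell$ if and only if $b_\ell\ge k$. The least such $\ell$ is $5$ for $k=6$, and is $(2+o(1))\log k/\log\log k$ in general.*

*Proof.* The irreducible representations of $\mathfrak S_\ell$ are defined over $\mathbb Q$. The eigenvalues of a walk thus have degree at most $b_\ell$, and Theorem 5 gives necessity.

Conversely, if $b_\ell\ge 5$ then $\ell\ge5$, and a representation of degree $b_\ell$ is faithful. Non-identity elements therefore have non-scalar images. One of them has trace zero, by Burnside's theorem, and one has nonzero trace, since the traces sum to zero. For $\ell\ge6$ we have $b_\ell\ge16$, and the construction of §3 applies after scaling $u$. For $\ell=5$ we have $b_5=6$. Here we use Lemma 2(a) with a transposition and a double transposition, whose traces are $0$ and $-2$.

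The asymptotic formula follows from $\ell!/2^\ell\le b_\ell^2\le\ell!$. ∎

## 5. The Dichotomy

The hard sequences of Lemma 1 need a repeated non-real root, together with a repeated root that is not conjugate to it. Spaciousness says that $\mathbb QG$ has room for both.

### 5.1 Groups That Are Not Spacious

**Lemma 3.** *If $G$ is not spacious and $\mu\in\mathbb QG$, then the repeated roots of the minimal polynomial of $\mu$ over $\mathbb Q$ are all real or all Galois conjugate.*

*Proof.* Otherwise there are distinct monic irreducibles $Q,R\in\mathbb Q[X]$, where $Q$ has a non-real root, such that $Q^2$ divides the minimal polynomial of some component $\mu_i$ and $R^2$ divides that of some $\mu_j$.

Let $V$ be the $Q$-primary subspace of $D_i^{m_i}$ under $\mu_i$, and let $V'=\ker Q(\mu_i)$. Both $V'$ and $V/V'$ are nonzero $D_i$-spaces on which $\mu_i$ acts, so $\dim V\ge2$. If $D_i$ is a totally real field, then $Q$ has no root in $D_i$, and each of the two spaces has dimension at least $2$. In all cases $\dim V\ge c_i$.

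Likewise, the $R$-primary subspace of $\mu_j$ has dimension at least $2$. When $i=j$, the two primary subspaces are independent. So $G$ is spacious. ∎

We now prove Theorem 2(1). We treat the relation $<$; for $>$, negate the sequence.

Compute an even $B$ such that no quotient of two distinct $B$-th powers of nonzero eigenvalues of $\mu$ is a root of unity. After discarding the first $|G|$ terms, which can be checked directly, it suffices to consider each subsequence $w_n=p_{Bn+h}-r$. We may assume that $w$ is not identically zero, and write it in the form (1). There are three cases.

*Case 1: $e=0$.* Here $|w_n/\varrho^n-S(n)|<b^n$ beyond a computable index, for a computable rational $b<1$. Decide whether $\inf S<0$. If so, $w$ has infinitely many negative terms. If not, Theorem 4(a) shows that $w_n>0$ for all large $n$, which settles Problem 3. Theorem 4(b) leaves a computable finite prefix to check for Problem 2.

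*Case 2: $e\ge1$, and $\varrho$ is not a leading root.* The bounded sequence $S$ has mean $0$ and mean square $\sum|\alpha_\beta|^2>0$. Hence $\liminf S<0$, and $w$ has infinitely many negative terms.

*Case 3: $e\ge1$, and $\varrho$ is a leading root.* We claim that there is no other leading root. Given the claim, $w_n/(n^e\varrho^n)$ converges effectively to a nonzero algebraic number, which settles both problems.

Every leading root is the $B$-th power of a repeated root of the minimal polynomial of $\mu$. If those repeated roots are all real, the claim follows because $B$ is even. Otherwise, by Lemma 3, all leading roots are conjugates of $\varrho$. The claim is then a form of a theorem of Boyd [17], with the following short proof.

Let $\Lambda$ be the multiplicative group generated by the conjugates of $\varrho$. By the choice of $B$, these conjugates are distinct points of the real vector space $\Lambda\otimes\mathbb R$. The Galois group permutes them transitively by linear maps, so each is a vertex of their convex hull. A second leading root $\beta$ would satisfy $\varrho^2=\beta\overline\beta$. This would make the vertex $\varrho$ the midpoint of $\beta$ and $\overline\beta$, a contradiction. Theorem 2(1) follows.

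We can also verify the examples from the Introduction. For abelian groups, every $m_i$ is $1$. For dihedral groups and $\mathfrak S_4$, every component with $m_i>1$ has $m_i\le3$ and $D_i$ a totally real field. Counting dimensions shows that a spacious group has order at least $8+4+1=13$, and the groups of orders $13$, $14$ and $15$ are cyclic or dihedral.

### 5.2 Spacious Groups

We first note that *if $D_i$ is not a totally real field, then it contains a CM field*. Its centre $K$ lies in a cyclotomic field, so $K$ is CM or totally real. In the first case we are done.

In the second case, $D_i$ is a quaternion algebra over $K$, by the Brauer–Speiser Theorem. A quadratic extension of $K$ embeds in $D_i$ provided that no place ramified in $D_i$ splits in the extension [18, §14.6]. By weak approximation, there is a totally negative $\Delta\in K$ that is a non-square at each finite ramified place. Then $K(\sqrt\Delta)$ is the required field.

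Now let $G$ be spacious, with $i$ as in the definition. If $D_i$ is a totally real field, take $E=\mathbb Q(\sqrt{-1})\subset M_2(\mathbb Q)$. Otherwise take a CM field $E\subseteq D_i$. In both cases $M_2(E)$ embeds in $M_{c_i}(D_i)$.

Let $\gamma\in E$ be admissible, with minimal polynomial $Q$. Spaciousness lets us form $y\in\mathbb QG$ with the two disjoint diagonal blocks
$$\begin{bmatrix}\gamma&1\\0&\gamma\end{bmatrix},\qquad\begin{bmatrix}1&1\\0&1\end{bmatrix},$$
and zeros elsewhere. Its trivial component is zero, and its minimal polynomial is $X(X-1)^2Q^2$.

Let $u$ be a rational sequence annihilated by $(X-1)^2Q^2$. The assignment $y^n\mapsto u_n$ defines a linear functional on $\mathbb Q[y]$, which we extend to $\mathbb QG$. Every functional on $\mathbb QG$ has the form $x\mapsto(xz)(1_G)$ for some $z\in\mathbb QG$. Replacing $z$ by $z-sz$ leaves $y^nz$ unchanged for $n\ge1$, so we may assume that $sz=0$.

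For small rational $\eta>0$, the element $\nu=s+\eta z$ is a distribution. With $\mu$ as in (3),
$$(\mu^n\nu)(1_G)=\frac1{|G|}+\frac{\eta\,u_n}{\rho^n}\qquad(n\ge1).$$
Lemma 1 now proves Theorem 2(2).

### 5.3 Walks Started at the Identity

It remains to prove Theorem 3. A step distribution on a quotient of $G$ lifts to $G$ by spreading it uniformly over cosets. For $n\ge1$, this divides all $n$-step probabilities by the order of the kernel. For non-solvable groups, we may therefore assume that every proper quotient of $G$ is solvable.

Then $G$ has trivial centre and a unique minimal normal subgroup $K$, which is a direct power of a non-abelian simple group. Call a component of $\mathbb QG$ *faithful* if $K$ has nontrivial image in it. The whole of $G$ embeds in each faithful component. We need three facts.

*Every faithful component has $m_i\ge3$.* Every non-abelian finite simple group contains a Klein four-group, by Burnside's transfer theorem and the theorems of Brauer–Suzuki and Feit–Thompson [19, 20]. Its image can be diagonalised with entries $\pm1$. This is impossible for $m_i=1$. For $m_i=2$ the image would contain the central element $-\mathbf I$, whereas $G$ has trivial centre.

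*There are at least two faithful components.* Otherwise, the irreducible characters of $G$ that are nontrivial on $K$ would all be Galois conjugate. By Clifford's theorem, all nontrivial irreducible characters of $K$ would then have the same degree $d>1$. This gives $|K|\equiv1\pmod d$, although $d$ divides $|K|$.

*Some faithful component has $m_i\ge5$, or has $D_i$ other than a totally real field.* Otherwise, every irreducible character of $G$ that is nontrivial on $K$ has degree at most $4$, and $G$ embeds in $O(4)$. A simple factor of $K$ then embeds in $SO(4)/\{\pm\mathbf I\}\cong SO(3)\times SO(3)$, so it is $\mathfrak A_5$. But then $K$ has an irreducible character of degree $5$, and any irreducible character of $G$ above it has degree at least $5$.

Choose $i$ as in the third fact, a different faithful component $j$, and an involution $g\in G$. Since $g$ is not central, in suitable bases its images $\mathbf T_i,\mathbf T_j$ are diagonal matrices in which both $1$ and $-1$ occur. They satisfy Lemma 2(a).

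Choose $E$ from $D_i$ as in §5.2, and let $\gamma\in E$ be admissible with minimal polynomial $Q$. A rational sequence $u$ annihilated by $(X-1)^2Q^2$ splits as $u'+u''$, with rational summands annihilated by $Q^2$ and $(X-1)^2$ respectively. We write $u'_n=\operatorname{Tr}_{F/\mathbb Q}w_n$ as follows.

- If $D_i$ is a totally real field, take $F=\mathbb Q$ and $w=u'$. Here $w$ has an annihilator of degree $4<m_i$.
- Otherwise take $F=E$ and $w_n=(\alpha+\beta n)\gamma^n$, for suitable $\alpha,\beta\in E$. Here $w$ has an annihilator of degree $2<m_i$.

The sequence $u''$ has an annihilator of degree $2<m_j$. Rescale $w$ and $u''$ to cancel the constants in (4). By padding, we may reset their initial terms to $\operatorname{tr}\mathbf T_i$ and $\operatorname{tr}\mathbf T_j$.

Lemma 2 then gives an element $y$, supported in components $i$ and $j$, with $y^n(g)=u_n$ for all $n\ge1$. Equation (3) and Lemma 1 prove the claim for non-solvable groups.

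Finally, let $G=\langle a,b\mid a^8=b^2=1,\ bab=a^3\rangle$ be the semidihedral group of order $16$, and let $E=\mathbb Q(\sqrt{-2})$. We have
$$\mathbb QG\cong\mathbb Q^4\times M_2(\mathbb Q)\times M_2(E).$$
The images $\mathbf T_1,\mathbf T_2$ of $a$ in the last two factors are non-scalar, with traces $0$ and $\sqrt{-2}$.

For any non-scalar $\mathbf T$, there are vectors $v,v'$ with $v'^Tv=0$ and $v'^T\mathbf Tv=1$. The matrix $\mathbf Z=vv'^T$ then satisfies $\mathbf Z^2=\mathbf O$ and $\operatorname{tr}(\mathbf Z\mathbf T)=1$. Choose such $\mathbf Z_1,\mathbf Z_2$ for $\mathbf T_1,\mathbf T_2$. For admissible $\gamma$ and rational $t>0$, put
$$y=\big(0,\ \mathbf I+2t\mathbf Z_1,\ \gamma^{\mp1}(\mathbf I-t\mathbf Z_2)\big).$$
By (4),
$$8\,y^n(a^{-1})=2tn+2\operatorname{Re}\big(\gamma^{\mp n}(\sqrt{-2}-tn)\big)=tn|\gamma^n-1|^2\pm2\sqrt2\operatorname{Im}\gamma^n .$$
These are $t$ times the sequences (2), with $\tau=2\sqrt2/t$. As noted in the proof of Lemma 1, they suffice for Problem 3. This completes the proof of Theorem 3.

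## 6. Discussion

Ergodicity costs one extra state [1], while transitivity multiplies the number of states by about $k$. At order $6$, where the known obstruction to deciding Positivity first appears, the optimal counts are $7$ and $42$. By Birkhoff's theorem, the chain of [1] already describes the position of one card under some shuffle of $k+1$ cards. Corollary 1 shows that a much smaller deck suffices when the target is a complete arrangement.

Three limits of our results should be kept in mind. First, the lower bounds concern reductions that preserve signs. A lower bound against all computable reductions would prove Positivity undecidable. Second, Diophantine hardness is a barrier in the sense of [5], not a proof of undecidability. Third, Theorem 2 allows arbitrary initial distributions. Its decidable half covers pointed instances, but we have not classified the pointed problems on all solvable spacious groups. That classification remains open, as does the exact value of $N(k)$ when $k+1$ is not a prime power.
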